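# The Complexity of Rare Event Estimation in Lognormal Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset simulation and its multilevel variants aim to estimate a small failure probability $P_F$ at a cost polynomial in $L=\log(1/P_F)$. We ask whether any method can do this for the lognormal flow cell in $d\ge2$ dimensions. The covariance is a fixed exponential or Matérn function, and the mean of the log-permeability is the input. We prove that it is NP-hard to approximate the probability of an excessive outflow, or of an early first arrival at the outlet, even within a factor $\exp(L^{1-\delta})$. Under the randomised exponential time hypothesis, a factor-two approximation needs worst-case time $\exp(L^{p/2-o(1)})$. Here $p=1/2$ for the 1-norm exponential covariance, and $p=d/(d+2\nu)$ for Matérn smoothness $\nu$. For the outflow we construct a multilevel estimator with the matching arithmetic cost $\exp(L^{p/2+o(1)})$, up to factors polynomial in the input size and the inverse tolerance. Its analysis needs no assumption on mixing, nestedness or convexity. If the correlation length is also an input, the conditional lower bound rises to $\exp(L^{1-o(1)})$.

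**Keywords:** reliability, rare events, random porous media, multilevel Monte Carlo, NP-hardness, breakthrough time

**Mathematics Subject Classification:** 65C05, 65N30, 68Q17, 60G15, 35R60

## 1 Introduction

Safety assessments for subsurface flow require small probabilities to be known with a controlled relative error. Crude Monte Carlo needs about $1/P_F=e^L$ solutions of the flow equations for this. Subset simulation [5] writes $P_F$ as a product of $O(L)$ conditional probabilities, and its cost is polynomial in $L$ if the underlying Markov chains decorrelate quickly. Ullmann and Papaioannou [24] combined it with a hierarchy of meshes and applied it to the outflow and the breakthrough time in a lognormal flow cell. Their work raises a basic question: how far can the cost of this problem be reduced, by any method?

The available analyses leave this open. The central limit theorem of [9] holds for a fixed event as the sample size grows. The complexity bounds of [13] assume an almost sure bound on the discretisation error and control of the chain correlations. The error bound of [26] assumes uniform ellipticity and convex failure domains. Polynomial cost in $L$ has been proved for suprema and exponential integrals of Gaussian fields [1, 20]. For lognormal elliptic equations, the efficiency of the importance sampler in [19] is established in one space dimension only.

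On the negative side, there are limit state functions which mislead subset simulation [8], and there are obstacles to black-box variance reduction [4]. These do not restrict a method which exploits the differential equation. The classical hardness results for network reliability [22] concern very accurate computation for networks with many independent components.

We determine the worst-case cost for the flow cell when the covariance is fixed and the mean log-permeability, which describes the site geology, is the input.

1. Approximating $P_F$ is NP-hard, even within a factor $\exp(L^{1-\delta})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no choice of proposal, burn-in, surrogate or mesh hierarchy gives a cost polynomial in $L$ and the input size.
2. Under the randomised exponential time hypothesis, a factor-two approximation needs time $\exp(L^{p/2-o(1)})$. For the covariance used in [24] the exponent is $p/2=1/4$.
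3. For the outflow, a multilevel importance sampling estimator attains this exponent.

The lower bounds use specially constructed mean fields. They do not show that the constant-mean test cases of [24] are hard.

Several ingredients have a history. That a high-contrast medium is governed by the bottleneck of its best path is the principle of critical path analysis [3]. The Gaussian cost of raising a field along a path was studied in [2]. Encoding a covering problem by alternatives placed in series is familiar from labelled path problems [16]. The new point in the lower bound is that one fixed, continuous, strongly correlated field supplies about $L^{p/2}$ separately switchable variables once the event is rare.

The estimator combines multilevel Monte Carlo [15], mixtures of shifted measures [23] and preintegration; see [6] for a related combination for stochastic differential equations. Its analysis uses the link between small balls and metric entropy [18], and a covering argument in the spirit of [10].

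In §2 we fix the setting and state the results. In §3 we reduce the reliability index to a path problem. The lower bounds are proved in §4 and the upper bounds in §5.

## 2 Background

### 2.1 Problem setting

Let $D=(0,1)^d$, $d\ge2$, with inlet $\Gamma_0=\{x_1=0\}$ and outlet $\Gamma_1=\{x_1=1\}$. We write $\|f\|$ for the maximum norm and $[f]$ for the Hölder seminorm with a fixed exponent $\vartheta\in(0,1)$. For a log-permeability $f\in C^\vartheta(\bar D)$, the pressure $u$ and the Darcy velocity $\boldsymbol q$ solve

$$\boldsymbol q=-e^f\nabla u,\qquad \nabla\cdot\boldsymbol q=0,\qquad u|_{\Gamma_0}=1,\quad u|_{\Gamma_1}=0,$$

with no flow through the other faces. The *outflow* is

$$Q(f)=\min\Big\{\int_De^f|\nabla v|^2:\ v\in H^1(D),\ v|_{\Gamma_0}=1,\ v|_{\Gamma_1}=0\Big\}. \tag{2.1}$$

The *first arrival time* $\tau(f)$ is the infimum of the durations of solutions of $\dot x=\boldsymbol q(x)$ in $\bar D$ which run from $\Gamma_0$ to $\Gamma_1$. Thus particles are released on the whole inlet, whereas [24] releases them at one point.

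We need one regularity estimate. Extend $f$ by even reflection in the faces. Extend $u$ evenly across the no-flow faces, and oddly about its boundary values across $\Gamma_0$ and $\Gamma_1$. The equation is preserved. Let $r_f\le1/2$ be the largest power of $1/2$ with $[f](3\sqrt d\,r_f)^\vartheta\le1$, so that $r_f\ge c(1+[f])^{-1/\vartheta}$.

For a cube $S$ of side $r_f$, the function $f$ varies by at most one on the concentric cube $3S$. The rescaled interior Schauder estimate [14, Ch. 8] therefore gives

$$[\nabla u]_S\le C\,r_f^{-\vartheta-d/2}\,\|\nabla u\|_{L^2(3S)}, \tag{2.2}$$

where $C$ depends only on $d$ and $\vartheta$. In particular, $\boldsymbol q$ is continuous on $\bar D$.

We take $f=m+Z$, with $m$ deterministic and $Z$ a centred Gaussian field. The failure event is either

$$F=\{Q(m+Z)\ge1\}\qquad\text{or}\qquad F=\{\tau(m+Z)\le1\}. \tag{2.3}$$

Other thresholds amount to adding a constant to $m$. Let $P_F=\mathrm{Prob}(F)$, let $\Psi$ be the standard normal tail function, and define the *reliability index*

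$$\beta=\Psi^{-1}(\min\{P_F,1/2\}).$$

Then $L=\beta^2/2+O(\log(2+\beta))$.

### 2.2 Gaussian inputs

We consider two covariances $k$ with variance $\sigma^2$, correlation length $\lambda$ and rational parameters.

- The exponential covariance $\sigma^2\exp(-|x-y|_1/\lambda)$. Here we set $p=1/2$ and take $\vartheta<1/2$.
- The Matérn covariance, with spectral density proportional to $(1+\lambda^2|\omega|^2)^{-\nu-d/2}$, $\nu>0$. Here we set $p=d/(d+2\nu)$ and take $\vartheta<\min\{\nu,1\}$.

In both cases $Z\in C^\vartheta(\bar D)$ almost surely. Let $H$ be the Cameron–Martin space of $Z$, with norm $|\cdot|_H$ and unit ball $\mathbb B$. Constants $c,C$ may depend on $d$, the covariance and fixed exponents, but never on $m$. When $\lambda$ varies, they do not depend on $\lambda$. We use the following facts.

**(G1)** The number $\kappa=|1|_H$ is finite, and $\kappa\le C\lambda^{-d/2}$ for $\lambda\le1$. In the exponential case $\kappa^2=\sigma^{-2}(1+1/(2\lambda))^d$. In the Matérn case $H$ is the Sobolev space of order $\nu+d/2$, and the bound follows by rescaling and a smooth cutoff.

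**(G2)** If $\alpha>0$ and $\alpha/(\alpha+2)>p$, then $\mathrm{Prob}(\|Z\|\le\delta)\ge\exp(-C\delta^{-\alpha})$ for $0<\delta\le1$. See [25] for the Matérn case. The exponential field is a weighted, time-changed Brownian sheet, so [12] applies to it.

**(G3)** For points with separation $h\le1$, the Matérn covariance matrix has smallest eigenvalue at least $ch^{2\nu}$ [27, Ch. 12]. For points with spacing $h$ on a line parallel to an axis, the exponential covariance matrix has a tridiagonal inverse with entries $O(1/h)$. Its smallest eigenvalue is thus at least $ch$. On a full tensor grid the bound is $ch^d$.

**(G4)** Let $U$ be measurable, $g\in H$ and $r\ge0$. The Cameron–Martin formula, the Neyman–Pearson lemma and Gaussian concentration [7, 21] give

$$\mathrm{Prob}(Z\in U+g)\ge\Psi(|g|_H),\quad \mathrm{Prob}(Z\notin U+r\mathbb B)\le\Psi(r)\qquad\text{if }\mathrm{Prob}(Z\in U)\ge\tfrac12, \tag{2.4}$$

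$$\mathrm{Prob}(Z\in U+g)\ge e^{-|g|_H^2/2}\,\mathrm{Prob}(Z\in U)\qquad\text{if }U=-U, \tag{2.5}$$

$$\mathrm{Prob}(Z\notin U+r\mathbb B)\le e^{-r^2/4}/\mathrm{Prob}(Z\in U). \tag{2.6}$$

These inequalities hold for every centred Gaussian measure.

### 2.3 Main results

An *instance of size* $n\ge2$ is a continuous, piecewise linear mean field $m$ on the uniform Kuhn triangulation of width $1/n$, with integer nodal values in $[-n,n]$. Randomised algorithms must succeed with probability at least $2/3$. The quantitative lower bounds use the randomised exponential time hypothesis, in its form for clauses [17].

**A1.** No randomised algorithm decides 3-SAT formulae with $N$ clauses in time $\exp(o(N))$.

**Theorem 2.1 (Fixed covariance)** *Fix $d\ge2$, a covariance from §2.2, one of the events (2.3), and $0<a<1$.*

*(i) It is NP-hard to compute $\beta$ with error at most $\beta^a$. Consequently, for every $\delta>0$, it is NP-hard to compute $P_F$ within a factor $\exp(L^{1-\delta})$.*

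*(ii) Assume A1 and let $0<p'<p$. No randomised algorithm computes $\beta$ with error at most $\beta^a$ in time $n^{O(1)}\exp(\beta^{(1-a)p'})$. No randomised algorithm computes $P_F$ within a factor two in time $n^{O(1)}\exp(\beta^{p'})$.*

*These statements hold already for instances with $n\le\beta^C$ and $\|m\|\le C\beta$.*

**Theorem 2.2 (Short correlation length)** *Let the integer $1/\lambda\le n$ be part of the input, the other parameters being fixed. For either event there is $c>0$ such that it is NP-hard to compute $\beta$ within a factor $1+c$. Under A1, this cannot be done in time $n^{O(1)}\exp(L^{1-\delta})$ for any $\delta>0$.*

The lower bounds refer to Turing machines. In the upper bounds we count arithmetic operations, function evaluations and random draws, and we do not analyse rounding errors.

**A2.** On a mesh of width $h$, drawing the nodal values of the Gaussian field of §5.1 and solving the finite element system costs $O(h^{-\gamma})$, where $\gamma\ge d$.

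Dense linear algebra shows that A2 always holds with $\gamma=3d$.

**Theorem 2.3 (Matching estimator)** *Fix $d\ge2$, a covariance from §2.2 and $p'>p$, and let $\gamma$ be as in A2. Let $F$ be the outflow event. For every $m\in C^\vartheta(\bar D)$ and $0<\varepsilon<1$, the estimator of §5 satisfies $\mathbb E[(\widehat P_F-P_F)^2]\le\varepsilon^2P_F^2$. Its cost is at most*

$$C\,(1+[m])^C\,\exp(\beta^{p'})\,\varepsilon^{-\gamma/\vartheta}.$$

**Corollary 2.4** *Fix the covariance and $p'>p$. For either event, and for $K\ge C\log n$, a randomised algorithm computes $\beta$ with error at most $K$ at cost $n^C\exp((K^{-1}\beta\log n)^{p'})$.*

Taking $K=\beta^a$ shows that, on instances with $n\le\beta^C$, the exponent $(1-a)p$ in Theorem 2.1 is sharp for both events and every $a$.

## 3 Critical paths

Define the *bottleneck value* $B(f)$ as the supremum, over continuous paths in $\bar D$ from $\Gamma_0$ to $\Gamma_1$, of the minimum of $f$ on the path. Clearly

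$$|B(f)-B(g)|\le\|f-g\|,\qquad B(tf+s)=tB(f)+s\quad(t>0,\ s\in\mathbb R).$$

**Lemma 3.1** *Both $\log Q(f)$ and $-\log\tau(f)$ differ from $B(f)$ by at most $C\log(2+[f])$.*

*Proof.* Write $B=B(f)$ and $r=r_f$. It suffices to prove

$$c\,r^{2d-2}e^{B}\le Q(f)\le\frac1{\tau(f)}\le r^{-2}e^{B+1}.$$

*First inequality.* Divide $\bar D$ into closed cubes of side $r$, and take a path on which $f\ge B-1$. The cubes which meet it contain a chain of distinct, face-adjacent cubes from $\Gamma_0$ to $\Gamma_1$. On their union $O$ we have $f\ge B-2$.

By the Poincaré inequality, the means of $u$ on two consecutive cubes differ by at most $Cr^{1-d/2}$ times the $L^2$ norm of $\nabla u$ on the pair. The same bound compares the first and last means with the boundary values. The chain has at most $r^{-d}$ cubes, so summation gives $1\le Cr^{1-d}\|\nabla u\|_{L^2(O)}$. This proves the first inequality.

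*Second inequality.* Suppose first that the extension of $f$ is smooth. By Hopf's lemma $q_1>0$ on $\Gamma_0$, and $\boldsymbol q$ is tangent to the no-flow faces. Hence a trajectory from $x\in\Gamma_0$ remains in $\bar D$ until the time $T(x)\le\infty$ at which it reaches $\Gamma_1$. The flow map on $\{(x,t):x\in\Gamma_0,\ 0<t<T(x)\}$ is injective and has Jacobian $q_1(x)$. Therefore $\int_{\Gamma_0}Tq_1\le|D|=1$. Since $\int_{\Gamma_0}q_1=Q$, some trajectory has $T\le1/Q$.

For general $f$, mollify its extension with a radial kernel. The pressures converge in $H^1$ and are bounded in $C^{1,\vartheta}$ by (2.2), so the velocities converge uniformly. By the Arzelà–Ascoli theorem, a subsequence of the trajectories just found converges to a trajectory for $f$ of duration at most $1/Q(f)$.

*Third inequality.* Along a trajectory of duration $T$ from $\Gamma_0$ to $\Gamma_1$ the pressure drops by one, so $\int_0^Te^{-f}|\dot x|^2dt=1$. The trajectory contains a point where $f\le B$, and hence an arc of length $r$ on which $f\le B+1$. The Cauchy–Schwarz inequality gives

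$$T\ge\Big(\int_0^Te^{-f/2}|\dot x|\,dt\Big)^2\ge r^2e^{-B-1}.\qquad\square$$

Now define the deterministic quantity

$$\beta_0(m)=\min\{|g|_H:\ B(m+g)\ge0\}.$$

The minimum exists because $\mathbb B$ is compact in $C(\bar D)$. We have $\beta_0(m)\le\kappa\|m\|$, and $\beta_0(tm)=t\beta_0(m)$ for $t>0$.

Choose $a_0,a_1$ such that $U=\{z:\|z\|\le a_0,\ [z]\le a_1\}$ has probability at least $1/2$. Each Hölder quotient of $Z$ then has standard deviation at most $2a_1$. It follows that

$$\|g\|\le\sigma|g|_H,\qquad [g]\le2a_1|g|_H\qquad(g\in H). \tag{3.1}$$

For $\lambda\le1/2$, rescaling and a union bound over cubes of side $\lambda$ show that we can take $a_0\le C\log(1/\lambda)$ and $a_1\le C\lambda^{-2}$.

**Proposition 3.2** *For either event,*

$$|\beta-\beta_0(m)|\le\kappa\Big(a_0+C\log\big(2+[m]+a_1+a_1\kappa\|m\|\big)\Big).$$

*For a fixed covariance and an instance of size $n$, the right-hand side is $O(\log n)$.*

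*Proof.* Write the right-hand side as $\kappa E$. By Lemma 3.1 and (3.1), the following holds for $z\in U$ and $|g|_H\le\beta_0$: the value of $\log Q$ or $-\log\tau$ at $m+g+z$ differs from $B(m+g)$ by at most $E$. Adding a constant to the field adds that constant to all three quantities.

Let $g_*$ attain $\beta_0$. Then every field in $U+g_*+E$ leads to failure, and (2.4) gives $\beta\le\beta_0+\kappa E$.

Conversely, suppose that $z+g$ leads to failure, with $z\in U$ and $|g|_H\le\beta_0$. Then $B(m+g+E)\ge0$, so $|g|_H\ge\beta_0-\kappa E$. Thus the failure domain misses $U+r\mathbb B$ whenever $0\le r<\beta_0-\kappa E$. Now (2.4) gives $\beta\ge\beta_0-\kappa E$. □

## 4 Lower bounds

### 4.1 Basic idea

We fill the cell with highly permeable material and insert thin, almost impermeable walls in series. Each wall has one or two gates, and a gate conducts if the random field is large enough there. The walls lie so close together that gates in different walls can see the same value of the field. The cheapest way to open all walls then corresponds to a smallest vertex cover of a graph.

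We use the quasi-linear PCP theorem [11] in the following form. There is a polynomial-time map from 3-SAT formulae with $N$ clauses to 3-SAT formulae with at most $N(\log N)^{O(1)}$ clauses. It preserves satisfiability. If the original formula is unsatisfiable, then every assignment violates a fixed positive fraction of the new clauses.

Form a graph with one vertex for each of the three literal occurrences in each new clause. Join occurrences which are contradictory or lie in the same clause. The independence number of this graph is the largest number of clauses that can be satisfied together.

Hence there is $\delta_0\in(0,1/3]$ such that the graph has $M\le N(\log N)^{O(1)}$ vertices, and its minimum vertex cover size $\mathrm{vc}$ obeys

$$\frac{\mathrm{vc}}M=\frac23\ \text{ if the formula is satisfiable},\qquad \frac{\mathrm{vc}}M\ge\frac23+\delta_0\ \text{ otherwise}. \tag{4.1}$$

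By taking disjoint copies we may assume that $M$ exceeds any given constant.

### 4.2 Walls and gates

Let $x^{(1)},\dots,x^{(M)}\in[1/4,1/2]^d$ be rational *sites* whose second coordinates are at least $cM^{-2}$ apart. A *gate* is a pair $(j,\theta)$ consisting of a site index and a threshold. Given sets $\mathcal C_1,\dots,\mathcal C_W$, each of one or two gates, put

$$T(g)=\min_{1\le i\le W}\ \max_{(j,\theta)\in\mathcal C_i}\big(g(x^{(j)})-\theta\big).$$

**Lemma 4.1** *Let $A,\Lambda\ge1$, and suppose that all thresholds satisfy $|\theta|\le A/3$. In time polynomial in $M,W,A,\Lambda$ one can construct an instance $m$ with $\|m\|\le A+1$ such that*

$$|B(m+g)-T(g)|\le3\qquad\text{whenever }\|g\|\le A/3\text{ and }[g]\le\Lambda.$$

*Proof.* Write $x=(x_1,x')$. Choose a piecewise linear $\chi:[0,1]\to[1/4,1/2]$ with slopes $O(M^2)$ and $\chi(x^{(j)}_2)=x_1^{(j)}$ for all $j$. The sheared coordinate $\zeta(x)=x_1-\chi(x_2)$ vanishes at every site. It is negative on $\Gamma_0$ and at least $1/2$ on $\Gamma_1$.

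Wall $i$ will be the surface $\zeta=i\eta$. A point with $|x'-(x^{(j)})'|_\infty\le\eta$ and $0\le\zeta(x)\le(W+1)\eta$ lies within $C(W+M^2)\eta$ of $x^{(j)}$. Choose $\eta$ inverse polynomially small so that $(W+1)\eta<1/2$, and so that $|g(x)-g(x^{(j)})|\le1$ at all such points whenever $[g]\le\Lambda$. Define

$$w_i(x')=\max\Big\{-A,\ \max_{(j,\theta)\in\mathcal C_i}\Big(-\theta-\frac{4A}\eta|x'-(x^{(j)})'|_\infty\Big)\Big\},$$

$$\widetilde m(x)=\min\Big\{A,\ \min_i\Big(w_i(x')+\frac{4A}\eta|\zeta(x)-i\eta|\Big)\Big\}.$$

The $i$-th term in the inner minimum is at least $A$ when $|\zeta-i\eta|\ge\eta/2$. Note also that $|T(g)|\le2A/3$.

For the upper bound, let $i$ attain the minimum in $T(g)$. Every path from $\Gamma_0$ to $\Gamma_1$ meets wall $i$ at some point $x$, and there $\widetilde m(x)\le w_i(x')$. If $w_i(x')=-A$, then $(\widetilde m+g)(x)\le-2A/3\le T(g)$. Otherwise the gate $(j,\theta)$ which attains $w_i(x')$ satisfies $|x'-(x^{(j)})'|_\infty\le\eta$, and

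$$(\widetilde m+g)(x)\le-\theta+g(x^{(j)})+1\le T(g)+1.$$

For the lower bound we construct a path. For each $i$ choose a gate $(j,\theta)\in\mathcal C_i$ with $g(x^{(j)})-\theta\ge T(g)$. Cross the layer $|\zeta-i\eta|\le\eta/2$ along the line $x'=(x^{(j)})'$. On this segment $\widetilde m\ge-\theta$, so $\widetilde m+g\ge T(g)-1$. Join consecutive segments within the surfaces $\zeta=(i+\frac12)\eta$, and extend the first and last segments to $\Gamma_0$ and $\Gamma_1$. On these connecting pieces $\widetilde m=A$, so $\widetilde m+g\ge2A/3\ge T(g)$.

Thus $|B(\widetilde m+g)-T(g)|\le1$. The Lipschitz constant of $\widetilde m$ is $O(AM^2/\eta)$. Interpolate it on a mesh with $n\ge CAM^2/\eta$, and replace each nodal value by an integer within distance one. This changes $\widetilde m$ by at most two. □

### 4.3 The Gaussian cost of a vertex cover

The values of $Z$ at the sites are strongly correlated. The cost of raising it on a set $S$ of sites therefore depends on more than $|S|$. We overcome this by demanding a large, suitably shaped rise at every site. The additional cost of $S$ is then almost proportional to $|S|$.

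Let $\Sigma$ be the covariance matrix at the sites, and suppose that $\Sigma\succeq\rho I$. Let $e\in\mathbb R^M$ have all entries $1/M$. For $K\ge1$ set

$$\bar\sigma^2=e^\top\Sigma e,\qquad t=\frac{KM}{\delta_0\rho},\qquad y=t\,\Sigma e.$$

The reproducing property gives $1/\kappa\le\bar\sigma\le\sigma$.

For each vertex $j$ of the graph, take a wall with the single gate $(j,y_j)$. For each edge $\{i,j\}$, take a wall with the gates $(i,y_i+K)$ and $(j,y_j+K)$. Let $\beta_1=\min\{|g|_H:T(g)\ge0\}$.

**Lemma 4.2** *We have*

$$0\le\beta_1-\Big(t\bar\sigma+\frac K{\bar\sigma}\,\frac{\mathrm{vc}}M\Big)\le\frac{\delta_0K}{2\bar\sigma}.$$

*Proof.* Let $v$ be the vector of values of $g$ at the sites. Then $T(g)\ge0$ if and only if $v\ge y+K\mathbf 1_S$ componentwise for some vertex cover $S$. The least value of $|g|_H^2$ for given $v$ is $v^\top\Sigma^{-1}v$.

For such $v$, the Cauchy–Schwarz inequality gives

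$$\bar\sigma\,(v^\top\Sigma^{-1}v)^{1/2}\ge e^\top v\ge t\bar\sigma^2+K|S|/M.$$

This is the lower bound. For the upper bound take a minimum cover $S$ and $v=y+K\mathbf 1_S$. Then

$$v^\top\Sigma^{-1}v=t^2\bar\sigma^2+\frac{2tK|S|}M+K^2\,\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_S\le\Big(t\bar\sigma+\frac{K|S|}{\bar\sigma M}\Big)^2+\frac{K^2M}\rho.$$

After taking square roots, the last term contributes at most $K^2M/(2\rho t\bar\sigma)=\delta_0K/(2\bar\sigma)$. □

Put $R_1=t\bar\sigma+2K/\bar\sigma+3\kappa$, so that $R_1\ge\beta_1+3\kappa$. Apply Lemma 4.1 with $A=3(\sigma R_1+K)$ and $\Lambda=1+2a_1R_1$. By (3.1), its conclusion holds for all $|g|_H\le R_1$.

Adding the constant $3$ to a minimiser for $\beta_1$ gives $\beta_0(m)\le\beta_1+3\kappa\le R_1$. Doing the same with a minimiser for $\beta_0(m)$ gives $\beta_1\le\beta_0(m)+3\kappa$.

In our applications all parameters are polynomial in $M$, and $a_0=O(\log M)$. The construction then takes polynomial time, since $O(\log M)$ digits of the covariance suffice. Proposition 3.2 yields

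$$|\beta-\beta_1|\le C\kappa\log M. \tag{4.2}$$

By (4.1) and Lemma 4.2, the values of $\beta_1$ for satisfiable and unsatisfiable formulae lie on opposite sides of a known interval of length $\delta_0K/(2\bar\sigma)$. If

$$\kappa\bar\sigma\log M=o(K), \tag{4.3}$$

then for large $M$ the values of $\beta$ are separated by a known interval of length $\delta_0K/(4\bar\sigma)$.

### 4.4 Proofs of Theorems 2.1 and 2.2

We use two arrangements of sites. The *line* consists of $M$ equally spaced points on a fixed segment parallel to the second axis. The *grid* consists of $M$ points of a cubic lattice with spacing of order $M^{-1/d}$. We shift the second coordinate of its $j$-th point by $cjM^{-2}$, with $c$ small. Both arrangements satisfy the requirement of §4.2.

*Proof of Theorem 2.1.* Use the line for the exponential covariance and the grid for the Matérn covariance. In both cases (G3) allows $\rho=cM^{1-1/p}$. Moreover, $\kappa$ and $\bar\sigma$ are of order one. Take

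$$K=C_1M^{a/(p(1-a))}.$$

Then (4.3) holds and $\beta\asymp KM^{1/p}$. Hence $\beta^a\le CC_1^{a-1}K$, where $C$ does not depend on $C_1$ once $M$ is large. If $C_1$ is large, an error of $\beta^a$ is less than a third of the separating interval. Such an approximation therefore decides the formula, which proves NP-hardness. By construction $n\le\beta^C$ and $\|m\|\le C\beta$.

An approximation of $P_F$ within a factor $\exp(L^{1-\delta})$ determines $\beta$ up to $O(1+\beta^{1-2\delta})$. Choosing $a>1-2\delta$ completes (i).

For (ii), observe that $\beta^{(1-a)p'}\le CM^{p'/p}=o(N)$. The first algorithm in (ii) would thus contradict A1. A factor-two approximation of $P_F$ determines $\beta$ up to $1$. The second statement follows from the first, applied with a small $a$ such that $p'/(1-a)<p$. □

*Proof of Theorem 2.2.* Use the grid for both covariances, and take $1/\lambda=\lceil C_1M^{1/d}\rceil$. Both covariances decay exponentially. For large $C_1$, Gershgorin's theorem therefore gives $\frac12\sigma^2I\preceq\Sigma\preceq2\sigma^2I$.

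Thus $\rho=\sigma^2/2$ and $\bar\sigma\asymp M^{-1/2}$, while $\kappa\le CM^{1/2}$ by (G1). With $K=(\log M)^2$, condition (4.3) holds. Both $\beta$ and the length of the separating interval are of order $KM^{1/2}$. Hence an approximation within a factor $1+c$ decides the formula. Finally, $L\asymp M(\log M)^4$, so $L^{1-\delta}=o(N)$. □

## 5 Multilevel estimator

In this section $F$ is the outflow event and the covariance is fixed.

### 5.1 Basic idea

Fix $0<\sigma_0\le1/(2\kappa)$. Since $\kappa^2k-1$ is a positive semidefinite kernel, we have $k-\sigma_0^2\succeq\frac34k$. We can therefore write $Z=\sigma_0\xi+Z^\circ$, where $\xi$ is standard normal and $Z^\circ$ is an independent field with covariance $k-\sigma_0^2$. By Anderson's inequality, $Z^\circ$ also satisfies (G2).

Conditionally on $Z^\circ$, the failure domain is a half-line in $\xi$. This is the situation in which [24, §4.1] obtains complementarity. Integrating over $\xi$ gives

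$$P_F=\mathbb E[Y],\qquad Y=\Psi(b(Z^\circ)),\qquad b(z)=-\sigma_0^{-1}\log Q(m+z).$$

We locate the important regions for this expectation on a coarse mesh. We then use one mixture of Gaussian shifts on all finer meshes.

Let $h\le1/2$ be a power of $1/2$. On each simplex of the Kuhn triangulation of width $h$, let $\bar f$ be the average of the vertex values of $f$. Define $Q_h(f)$ by (2.1), with coefficient $e^{\bar f}$ and continuous, piecewise linear $v$. Let $\pi_f$ be the energy distribution of the discrete minimiser, normalised to a probability measure on $D$.

**Lemma 5.1** *For all $f,g\in C^\vartheta(\bar D)$,*

$$|\log Q_h(f)-\log Q(f)|\le C(1+[f])^2h^\vartheta, \tag{5.1}$$

$$\Big|\log Q_h(f+g)-\log Q_h(f)-\int\bar g\,d\pi_f\Big|\le\tfrac12\|g\|^2. \tag{5.2}$$

*Moreover, $\log Q$ and $\log Q_h$ are 1-Lipschitz in the maximum norm.*

The proof is in Appendix A. It matters that (5.1) does not involve the contrast of $e^f$, which can be exponentially large in $\beta$.

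### 5.2 Implementation

Since $|b(Z^\circ)-b(0)|\le\|Z^\circ\|/\sigma_0$, we have

$$\tfrac12\Psi(b(0)+C)\le P_F\le C\exp(-c\,b(0)_+^2).$$

By (5.1), one solve of cost $C(1+[m])^C$ therefore gives a number $R$ with

$$\max\{2,\beta,b(0)\}\le R\le C(1+\beta).$$

In particular $P_F\ge\Psi(R)$. By Fernique's theorem, the event $\Omega_R=\{[Z^\circ]\le CR\}$ has probability at least $1-\Psi(R)^4$ if $C$ is large.

Let $h_\ell=2^{-\ell}h_0$, and define $b_\ell$ and $Y_\ell$ with $Q_{h_\ell}$ in place of $Q$. By (5.1) we can choose $1/h_0$ polynomial in $R$ and $[m]$ so that

$$|b_\ell-b|\le\frac{2^{-\ell\vartheta}}R\ \text{ on }\Omega_R,\qquad |b_\ell-b|\le2^{-\ell\vartheta}(1+[Z^\circ])^2\ \text{ always}. \tag{5.3}$$

The first bound also holds at $z=0$.

Let $X\in\mathbb R^{n_0}$ be the vector of values of $Z^\circ$ on the coarsest mesh, with law $\mu=N(0,\Sigma_0)$. Write $\langle v,w\rangle=v^\top\Sigma_0^{-1}w$, and let $|v|$ be the associated norm. The function $b_0$ depends only on $X$. Define

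$$\omega(b)=\max_{0\le t\le R}(tb-t^2/2),\qquad V(v)=-\omega(b_0(v)),\qquad J(v)=V(v)-\tfrac12|v|^2.$$

The derivative $\omega'$ is 1-Lipschitz and takes values in $[0,R]$. By Lemma 5.1 there is $A=CR$ such that

$$|V(v+w)-V(v)-\nabla V(v)\cdot w|\le A\|w\|^2. \tag{5.4}$$

One coarse solve gives both $V(v)$ and $\nabla V(v)$.

Fix $\alpha>0$ with $p<\alpha/(\alpha+2)<p'$, and put

$$M=R^{\alpha/(\alpha+2)},\qquad\delta=R^{-1/(\alpha+2)},\qquad\rho=(48A)^{-1/2}.$$

The number $M$ plays the role of the number of sites in §4. We have $A\delta^2\le CM$ and $\rho\sqrt M\asymp\delta$. By (G2), for each fixed $c>0$,

$$\mathrm{Prob}(\|X\|\le c\delta)\ge e^{-CM}. \tag{5.5}$$

**Algorithm 1** Multilevel estimator with a coarse search

(1) Let $\mathcal N$ consist of $\lceil e^{C_2M}\rceil$ independent copies of $X/\sqrt M$. Put $\mathcal S_0=\{0\}$ and $r_j^2=20R^2(5/6)^j$.

(2) For $j=0,1,\dots$, while $r_j^2>M$, construct $\mathcal S_{j+1}$ as follows. For each $s\in\mathcal S_j$ and $w\in\mathcal N$, set $y=s+r_jw$ and maximise

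$$\widetilde J(v)=V(y)+\nabla V(y)\cdot(v-y)-\tfrac12|v|^2\quad\text{subject to}\quad\|v-y\|\le\rho r_j.$$

Add to $\mathcal S_{j+1}$ a point within $|\cdot|$-distance $r_j/25$ of the maximiser.

(3) Put $\mathcal S=\bigcup_j\mathcal S_j$ and

$$\phi(v)=\frac1{\#\mathcal S}\sum_{s\in\mathcal S}\exp\big(\langle s,v\rangle-\tfrac12|s|^2\big).$$

(4) For $\ell=0,\dots,\ell_*$, draw $N_\ell$ independent fields. Each is a copy of $Z^\circ$ plus the shift $\mathbb E[Z^\circ\mid X=s]$, with $s$ uniform in $\mathcal S$. Evaluate $X$, $Y_\ell$ and $Y_{\ell-1}$ on these fields, with $Y_{-1}=0$, and return

$$\widehat P_F=\sum_{\ell=0}^{\ell_*}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\frac{Y_\ell^{(\ell,i)}-Y_{\ell-1}^{(\ell,i)}}{\phi(X^{(\ell,i)})}.$$

The numbers $\ell_*$ and $N_\ell$ are chosen in §5.4. Step (2) has $O(\log R)$ stages, so

$$\#\mathcal S\le\exp(CM\log R). \tag{5.6}$$

The fields in step (4) have density $\phi(X)$ with respect to the law of $Z^\circ$. Hence $\mathbb E[\widehat P_F\mid\mathcal S]=\mathbb E[Y_{\ell_*}]$.

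### 5.3 Statistical properties

Let $J_*=\max J$ and $\Delta(v)=J_*-J(v)$.

**Lemma 5.2** *If $C_2$ is large, then with probability at least $1-P_F^2$,*

$$\min_{s\in\mathcal S}|v-s|^2\le3\Delta(v)+M\qquad\text{for all }v\in\mathbb R^{n_0}. \tag{5.7}$$

*Proof.* For $|v|\le1$, inequalities (2.5) and (5.5) give

$$\mathrm{Prob}\big(\|X/\sqrt M-v\|\le\rho/4\big)\ge e^{-CM}.$$

Take a maximal subset of $\{|v|\le1\}$ whose points are more than $\rho/2$ apart in $\|\cdot\|$. The corresponding events are disjoint, so this subset has at most $e^{CM}$ points. The probability that one of them has no point of $\mathcal N$ within $\rho/4$ is at most

$$e^{CM}\exp\big(-e^{(C_2-C)M}\big)\le\Psi(R)^2.$$

Outside this event, every $v$ with $|v|\le1$ lies within $\|\cdot\|$-distance $\rho$ of $\mathcal N$.

We show by induction that

$$\Delta(v)\le\tfrac25r_j^2\quad\Longrightarrow\quad\min_{s\in\mathcal S_j}|v-s|\le r_j.$$

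Since $V\le0$ and $J_*\ge V(0)\ge-2R^2$, we have $|v|^2\le2\Delta(v)+4R^2$. This gives the case $j=0$.

Now let $\Delta(v)\le\frac25r_{j+1}^2=r_j^2/3$. By the induction hypothesis, $v$ lies in one of the boxes of step (2). On that box $|J-\widetilde J|\le A\rho^2r_j^2$ by (5.4). Let $s'$ be the exact maximiser of $\widetilde J$ there. The box is convex, so strong concavity gives

$$|v-s'|^2\le2\big(\widetilde J(s')-\widetilde J(v)\big)\le2\Delta(v)+4A\rho^2r_j^2\le\tfrac34r_j^2.$$

Since $\sqrt{3/4}+1/25<\sqrt{5/6}$, the induction is complete.

If $\Delta(v)>\frac25r_0^2$, then $|v|^2\le3\Delta(v)$, and $0\in\mathcal S$ gives (5.7). Otherwise take the last $j$ for which $\mathcal S_j$ is constructed and $\Delta(v)\le\frac25r_j^2$. Then $r_j^2\le M$ or $r_j^2<3\Delta(v)$, and (5.7) follows. □

The next lemma lets us pass from pointwise bounds to integrals without a factor exponential in $n_0$.

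**Lemma 5.3** *The space $\mathbb R^{n_0}$ has a countable cover by Borel sets $E_i$ of $\|\cdot\|$-diameter at most $6\delta$ such that $\sum_i\mu(E_i)^{1/3}\le e^{CM}$.*

*Proof.* For $j=0,1,\dots$, let $U_j=\{v+w:|v|\le j,\ \|w\|\le\delta\}$. For $|v|\le j$, inequalities (2.5) and (5.5) give

$$\mathrm{Prob}(\|3X-v\|\le\delta)\ge e^{-j^2/18-CM}.$$

The packing argument of the previous proof shows that $U_j$ is covered by at most $e^{j^2/18+CM}$ maximum-norm balls of radius $3\delta$. By (2.6), $\mu(U_j^c)\le e^{CM-j^2/4}$.

Take $U_0$, together with the intersections of $U_{j+1}\setminus U_j$ with the balls covering $U_{j+1}$. The required sum is at most

$$1+e^{CM}\sum_{j\ge0}e^{(j+1)^2/18-j^2/12},$$

and the series converges. □

**Proposition 5.4** *If $\mathcal S$ satisfies (5.7), then*

$$\int\frac{e^{2V}}\phi\,d\mu\le(\#\mathcal S)^2\,e^{CM}\Big(\int e^Vd\mu\Big)^2.$$

*Proof.* For $s\in\mathcal S$, let $O_s$ be the set of points for which $s$ is a nearest element of $\mathcal S$ in $|\cdot|$. This set is closed and convex. Let $\mu_s=N(s,\Sigma_0)$. Keeping only the term $s$ in $\phi$ gives

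$$\frac{e^{2V}}\phi\,d\mu\le\#\mathcal S\;e^{G_s}d\mu_s,\qquad G_s(v)=2V(v)-2\langle s,v\rangle+|s|^2=2J(v)+|v-s|^2.$$

By (5.7),

$$G_s(v)\le2J_*+M+\tfrac13|v-s|^2\qquad(v\in O_s). \tag{5.8}$$

Let $E=O_s\cap(s+E_i)$ have positive measure. Let $\pi$ be the probability measure proportional to $e^{G_s}\mathbf 1_E\,\mu_s$. Its mean $\bar v$ lies in $O_s$ by convexity, and within $6\delta$ of every point of $E$. Writing $\mathrm{KL}$ for the relative entropy of $\pi$ with respect to $\mu_s$, we have

$$\log\int_Ee^{G_s}d\mu_s=\int G_s\,d\pi-\mathrm{KL}.$$

Expanding about $\bar v$ with (5.4) gives $\int G_s\,d\pi\le G_s(\bar v)+CM$.

The entropy inequality, applied to linear functions, gives $\mathrm{KL}\ge\frac12|\bar v-s|^2$. Since $\pi$ is concentrated on $E$, we also have $\mathrm{KL}\ge-\log\mu(E_i)$. Combine these two bounds with weights $2/3$ and $1/3$. The quadratic term in (5.8) cancels, and we obtain

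$$\int_Ee^{G_s}d\mu_s\le e^{2J_*+CM}\mu(E_i)^{1/3}.$$

Summing over $i$ and $s$, Lemma 5.3 gives $\int e^{2V}\phi^{-1}d\mu\le(\#\mathcal S)^2e^{2J_*+CM}$.

Finally, at a maximiser $v_*$ of $J$ we have $\nabla V(v_*)\cdot w=\langle v_*,w\rangle$ for all $w$. Shifting by $v_*$ and using (5.4) and (5.5),

$$\int e^Vd\mu=\mathbb E\Big[e^{V(v_*+X)-\langle v_*,X\rangle-|v_*|^2/2}\Big]\ge e^{J_*-A\delta^2}\,\mathrm{Prob}(\|X\|\le\delta)\ge e^{J_*-CM}.\qquad\square$$

**Proposition 5.5** *There is $\Theta=\exp(CM\log R)$ such that, for all $\ell\ge0$,*

$$\mathbb E|Y_\ell-Y|\le C\,2^{-\ell\vartheta}P_F,\qquad \mathbb E\Big[\frac{(Y_\ell-Y_{\ell-1})^2}{\phi(X)}\Big]\le\Theta\,4^{-\ell\vartheta}P_F^2.$$

*The second expectation is over the unshifted field $Z^\circ$ and the independent set $\mathcal S$.*

*Proof.* The elementary bounds for the normal tail give, for every real $t$,

$$\max\{\Psi(t),|\Psi'(t)|\}\le e^{-\omega(t)}\le CR\,(\Psi(t)+\Psi(R)).$$

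Since $\omega$ is $R$-Lipschitz, (5.3) implies that on $\Omega_R$

$$e^V\le CR\,(Y+P_F),\qquad|Y_\ell-Y|\le CR^{-1}2^{-\ell\vartheta}e^V.$$

Everywhere we have $Y_0\le e^V\le1$ and $|Y_\ell-Y|\le2^{-\ell\vartheta}(1+[Z^\circ])^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[(1+[Z^\circ])^4\mathbf 1_{\Omega_R^c}\big]\le CP_F^2.$$

These estimates give $\mathbb E[e^V]\le CRP_F$, and then the first assertion.

For the second, note that $\phi\ge1/\#\mathcal S$ because $0\in\mathcal S$. If (5.7) holds, apply Proposition 5.4 on $\Omega_R$ and this lower bound on $\Omega_R^c$. If (5.7) fails, use the lower bound everywhere. That case has probability at most $P_F^2$, independently of $Z^\circ$. Together with (5.6), this proves the assertion. □

**Remark 5.6** Let $F_\ell=\{Q_{h_\ell}(m+Z)\ge1\}$. Conditionally on $Z^\circ$, both $F$ and $F_\ell$ are half-lines. Hence

$$\mathrm{Prob}(F\,\triangle\,F_\ell)=\mathbb E|Y-Y_\ell|\le C2^{-\ell\vartheta}P_F.$$

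The failure domains are therefore nearly nested relative to $P_F$, without convexity or uniform ellipticity. In particular, a mesh of polynomial size resolves the outflow event, so its hardness in Theorem 2.1 does not come from the cost of a single solve.

### 5.4 Computational cost

*Proof of Theorem 2.3.* The dimension $n_0$ is polynomial in $R$ and $[m]$. By (G3), so is the condition number of $\Sigma_0$. Projected gradient iteration therefore solves each quadratic problem in step (2) at polynomial cost. By (5.6) and A2, steps (1)–(3) cost at most $\mathcal C_0$, and a sample on level $\ell$ costs at most $\mathcal C_02^{\ell\gamma}$, where

$$\mathcal C_0=(1+[m])^C\exp(CM\log R).$$

Choose $\ell_*$ with $2^{-\ell_*\vartheta}\asymp\varepsilon$ so that the bias is at most $\varepsilon P_F/2$. Take

$$N_\ell=\Big\lceil C\,\Theta\,\varepsilon^{-2}\,2^{\ell_*(\gamma-2\vartheta)/2}\,2^{-\ell(\gamma+2\vartheta)/2}\Big\rceil.$$

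The conditional mean of $\widehat P_F$ does not depend on $\mathcal S$. Since $\gamma\ge2>2\vartheta$, Proposition 5.5 bounds the variance by

$$\Theta P_F^2\sum_{\ell\le\ell_*}4^{-\ell\vartheta}/N_\ell\le\varepsilon^2P_F^2/2.$$

The total cost is $O(\mathcal C_0\Theta\,\varepsilon^{-\gamma/\vartheta})$. Finally, $R\le C(1+\beta)$ and $\alpha/(\alpha+2)<p'$ give $CM\log R\le\beta^{p'}+C'$. □

*Proof of Corollary 2.4.* Let $t=K/(C_3\log n)\ge1$, and let $\beta'$ be the reliability index of the outflow event with mean $m/t$. Proposition 3.2 and the homogeneity of $\beta_0$ give

$$|\beta-t\beta'|\le Ct\log n.$$

Apply Theorem 2.3 to $m/t$ with $\varepsilon=1/4$ and an exponent $p''$ with $p<p''<\min\{p',1\}$. By Chebyshev's inequality, this determines $\beta'$ up to $1$ with probability at least $3/4$. Multiplying by $t$ gives $\beta$ up to $K$ if $C_3$ is large. Since $\beta'\le\beta/t+C\log n$, the cost has the stated form. □

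## 6 Conclusions

For the lognormal flow cell with a general mean field, a cost polynomial in $\log(1/P_F)$ and the input size is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomised exponential time hypothesis, and for a fixed covariance, the worst-case cost of the outflow problem is $\exp(L^{p/2+o(1)})$ up to polynomial factors. A multilevel estimator attains this bound in the arithmetic cost model. In two dimensions the exponent $p/2$ equals $1/4$ for the 1-norm exponential covariance and $1/3$ for the Euclidean one.

The estimator serves to identify this exponent, and we make no claim that its constants are practical. For arrival times we have matched the lower bound only at the accuracy of Corollary 2.4. We have not determined the cost of a small relative error in that probability, nor treated release from a single point.

## A Proof of Lemma 5.1

The Lipschitz property is immediate from (2.1).

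Let $u_h$ be the discrete minimiser for $f$. Using it as a trial function for $f+g$ gives

$$Q_h(f+g)\le Q_h(f)\int e^{\bar g}d\pi_f.$$

Let $v_h$ be the discrete minimiser for $f+g$. Galerkin orthogonality and the Cauchy–Schwarz inequality give

$$Q_h(f)^2=\Big(\int_De^{\bar f}\nabla u_h\cdot\nabla v_h\Big)^2\le Q_h(f+g)\,Q_h(f)\int e^{-\bar g}d\pi_f.$$

By Hoeffding's lemma, $\log\int e^{\pm\bar g}d\pi_f\le\pm\int\bar g\,d\pi_f+\frac12\|g\|^2$. This proves (5.2).

For (5.1), suppose first that $h>r_f$. Then $[f]h^\vartheta\ge c$. Both logarithms lie between $\min f$ and $\max f$, so they differ by at most $C[f]\le C[f]^2h^\vartheta$.

Now let $h\le r_f$, and let $I_hu$ be the nodal interpolant of $u$. Divide $D$ into cubes $S$ of side $r_f$. On each of them $|\nabla(u-I_hu)|\le Ch^\vartheta[\nabla u]_S$. Since $f$ varies by at most one on $3S$, estimate (2.2) gives

$$\int_Se^f|\nabla(u-I_hu)|^2\le C(h/r_f)^{2\vartheta}\int_{3S}e^f|\nabla u|^2.$$

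The cubes $3S$ have bounded overlap and lie in $3^d$ reflected copies of $D$. Hence the sum over $S$ is at most $C(h/r_f)^{2\vartheta}Q(f)$.

The energy of $I_hu$ equals $Q(f)$ plus the energy of $u-I_hu$. The discrete minimum with the exact coefficient $e^f$ therefore lies between $Q(f)$ and $(1+C(1+[f])^2h^{2\vartheta})Q(f)$. Replacing $f$ by $\bar f$ changes its logarithm by at most $C[f]h^\vartheta$. □
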